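\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{natbib}
\setcitestyle{authoryear,open={[},close={]}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\def\real{\mathbb{R}}
\def\Zint{\mathbb{Z}}
\def\Prob{\mathbb{P}}
\def\Exp{\mathbb{E}}
\def\ind{\mathbf{1}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\q{\mathbf{q}}
\def\va{\mathbf{a}}
\def\vv{\mathbf{v}}
\def\vw{\mathbf{w}}
\def\kt{k_t}
\def\kx{k_x}
\def\D{\mathcal{D}}
\def\eps{\varepsilon}

\begin{document}
\title{No dataset escapes the vulnerability of retrieval\\ in high intrinsic dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a dataset is an independent sample, the relative perturbation that turns the $\kx$-th neighbor of a query into its first neighbor is governed by a known Beta law.
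This paper asks how much a defender gains by placing the dataset points freely.
For queries spread over a manifold of high dimension $\ell$, the gain vanishes: the largest expected perturbation over all datasets that become dense around the queries is $(1+o(1))H_{\kx-1}/\ell$, the value for an independent sample.
This holds whenever $\log\kx=o(\ell)$, in any ambient dimension.
More precisely, the Beta law is asymptotically maximal in the increasing convex order, and in the stochastic order when $\kx=2$.
We give bounds for all pairs of ranks, and show that a periodic dataset reaching the optimum must itself obey the Beta law.
The result depends on Euclidean geometry: under the maximum norm, a lattice doubles the robustness.
\end{abstract}

\section{Introduction}
Systems that filter content or detect fraud often act on the few Nearest Neighbors (NN) of a query.
An attacker who moves one dataset point up this list can change their decision.
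\citet{amsaleg} showed that the necessary displacement shrinks as the local intrinsic dimension $\ell$ grows.
\citet{furon} found its distribution.
For a large independent sample, the relative perturbation bringing the $\kx$-th neighbor to rank $\kt$ converges in law to
\begin{equation}
\label{eq:Beta}
1-B^{1/\ell},\qquad B\sim Beta(\kt,\kx-\kt).
\end{equation}
For $\kt=1$ and large $\ell$, its mean is about $H_{\kx-1}/\ell$, where $H_m=\sum_{j=1}^m1/j$.

Independence is the assumption that a defender can most easily break.
The owner of a dataset may remove near duplicates, prune crowded regions, or replace the points by centroids or by a lattice.
On a line this works: with $(\kt,\kx)=(1,2)$, regular spacing raises the expected perturbation from $1/2$ to $2-2\log2\approx0.61$.
One may therefore suspect that~\eqref{eq:Beta} only describes datasets that nobody has curated.

Our contribution is a lower bound on the vulnerability of arbitrary datasets, with the sharp constant.
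Only the query is random.
A simple volume argument leaves the defender a factor $2$, and this factor is real under the maximum norm.
We prove that it disappears under the Euclidean norm.
All that the defender can hope for is to replace $\ell$ in~\eqref{eq:Beta} by
\[
\ell'=\ell-O\big(\ell^{2/3}\log^{1/3}(\kx\ell)\big),
\]
in a sense made precise by Theorem~\ref{thm:Main}.

Section~\ref{sec:Problem} sets up the model and Section~\ref{sec:Bounds} states the bounds.
Section~\ref{sec:Extremal} shows that they are attained and describes the datasets attaining them.
Section~\ref{sec:Discussion} lists what remains open.
The longer proofs are in the appendices.

\section{Related Work}

\subsection{Evidence for Independent Samples}
The model of \citet{amsaleg} and \citet{furon} takes the distances from the query to be i.i.d., with a c.d.f. that varies regularly at $0$.
The same ratios of distances serve to estimate intrinsic dimension.
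Their laws are derived under a Poisson model by \citet{facco} and \citet{denti}, and \citet{ong} prove universality over a wide class of sampling distributions.
A recent study of corpus poisoning also relates robustness to intrinsic dimension, using a uniformly drawn corpus in its analysis~\citep{shape}.
These results do not cover a dataset whose points were chosen jointly.

Such choices do help in classification.
\citet{wang} and \citet{yang} make NN classifiers more robust by deleting training points.
Their defenses protect a label shared by many neighbors, whereas we study the rank of one given point.

\subsection{Evidence without Independence}
The closest result for a fixed dataset and a random query that we know of is due to \citet{pestov}.
Under a homogeneity condition, concentration of measure places many points within a factor $1+\delta$ of the nearest distance.
This requires $\delta$ of order at least $\ell^{-1/2}$, whereas~\eqref{eq:Beta} lives at the scale $1/\ell$.
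We know of no earlier sharp bound at that scale for arbitrary datasets.

Locally, the neighbors of a noisy query are the near-maximizers of a Gaussian process, an object studied in general by \citet{chatterjee} and \citet{ding}.
Two ideas from spin glass theory guided us.
Talagrand's positivity principle says that near-optimal states have nonnegative overlaps once the model is suitably perturbed~\citep{panchenko}.
Stability under random increments characterizes Poisson statistics and their hierarchical versions~\citep{ruzmaikina,arguin}.
We use neither theorem; in particular, perturbing the model would alter the gaps that we want to measure.
We obtain a substitute for positivity from an inequality of \citet{harge}, after conditioning on a noisy copy of the query as in stochastic localization~\citep{eldan}.

\section{Problem Statement}
\label{sec:Problem}

\subsection{Definition of the Relative Amount of Perturbation}
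A dataset $\D=\{\x_i\}$ is a locally finite family of points of $\real^d$, with repetitions allowed.
Let $R_1\le R_2\le\dots$ be their Euclidean distances from the query $\q$.
To reach rank $m$, the neighbor of rank $m'>m$ must travel a distance $R_{m'}-R_m$.
Following \citet{furon}, we measure this relative to $R_{m'}$, and we also use a logarithmic scale:
\begin{equation}
\Delta_{m,m'}:=1-\frac{R_m}{R_{m'}},\qquad
Z_{m,m'}:=\log\frac{R_{m'}}{R_m}\ \ge\ \Delta_{m,m'}.
\end{equation}
The defender wants these quantities to be large.

Throughout, $B_{m,m'}\sim Beta(m,m'-m)$, and $E_0,E_1,\dots$ are independent exponential variables of mean $1$.
By R\'enyi's representation of order statistics, the law~\eqref{eq:Beta} says that $\ell Z_{m,m'}$ is distributed as
\begin{equation}
\label{eq:Renyi}
-\log B_{m,m'}\ \overset{\text{law}}{=}\ \sum_{j=m}^{m'-1}\frac{E_j}{j}.
\end{equation}

\subsection{Statistical Model}
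We consider a sequence of finite datasets $\D_n$, each with at least $\kx$ points.

\begin{assumption}
\label{ass:1}
The query has a density with respect to the volume of an $\ell$-dimensional $C^1$ submanifold of $\real^d$.
\end{assumption}

\begin{assumption}
\label{ass:2}
The datasets are deterministic or independent of the query, and $R_{\kx}\to0$ in probability as $n\to+\infty$.
\end{assumption}

The defender may know the law of the query and may place points off the manifold.
Assumption~\ref{ass:2} only asks that the search return close neighbors.
Without it, sending all points but one to infinity would give $\Delta_{1,2}\approx1$.

The exact counterpart of this model at a fixed size is the periodic one.
Identify $\real^\ell$ with $\real^\ell\times\{0\}\subset\real^d$.
A \emph{periodic dataset} consists of $n\ge1$ points of $\real^d$ and all their translates by $\Zint^\ell$.
The query is then uniform on $[0,1)^\ell$.
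The dataset is \emph{generic} if its points have distinct projections on $\real^\ell$, so that almost every query has no ties.

\section{Bounds on the Relative Perturbation}
\label{sec:Bounds}
Fix $\kx\ge2$ and set
\begin{equation}
\label{eq:Param}
k:=\kx-1,\quad \lambda:=\log(\kx\ell),\quad \eps:=(\lambda/\ell)^{1/3},\quad
\ell':=(1-C\eps)\ell,\quad \zeta:=(\kx\ell)^{-2}.
\end{equation}
Every statement involving $\ell'$ or $\eps$ assumes $\eps\le c$.
Here $C$ and $c\le1/(2C)$ are positive absolute constants, fixed in Appendix~\ref{app:A}.
The constants in $O(\cdot)$ are absolute as well.

\subsection{Finite dataset size $n$}
We begin with the elementary volume argument.

\begin{lemma}
\label{lem:Dilation}
For every periodic dataset and every $\beta\ge1$,
\begin{equation}
\label{eq:Dilation}
\Prob(R_{k+1}>\beta R_1)\le k\left(\frac{2}{1+\beta}\right)^{\ell}\le k\beta^{-\ell/2}.
\end{equation}
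If $d=\ell$, this holds for every norm.
\end{lemma}
\begin{proof}
Let $U_i\subset\real^\ell$ be the set of queries for which $\x_i$ is nearest and $R_{k+1}>\beta R_1$.
Let $V_i$ be the set of queries $\q$ having at most $k$ points within distance $\|\q-\x_i\|$.
Dilate $\q\in U_i$ by the factor $\alpha=(1+\beta)/2$ about the projection of $\x_i$ on $\real^\ell$.
It moves by at most $(\alpha-1)R_1$.
Its distance to $\x_i$ is now at most $\alpha R_1$, while the points that were beyond $\beta R_1$ remain beyond $\alpha R_1$.
Hence $\alpha^\ell\,\mathrm{vol}(U_i)\le\mathrm{vol}(V_i)$.
Sum over the $n$ points that generate the dataset, and note that a query lies in at most $k$ of the sets $V_i$.
The second inequality is $\alpha\ge\sqrt\beta$.
\end{proof}

For $k=1$, the Beta law gives $\beta^{-\ell}$.
The lemma loses a factor $2$ in the exponent because a query moving away from $\x_i$ might head straight for another point.
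We shall find a better direction, along which the query gets essentially no closer to any of its neighbors.

For a point $\x_i$, let $R^i_1\le\dots\le R^i_k$ be the smallest distances from $\q$ to the \emph{other} points, and put
\begin{equation}
\va^i(\q):=\left(\ell'\log\frac{R^i_m}{\|\q-\x_i\|}\right)_{1\le m\le k}.
\end{equation}
A \emph{test function} is a Borel map $g$ from the vectors $a_1\le\dots\le a_k$ to $[0,1]$ that is nondecreasing for the coordinatewise order and vanishes when $a_k\le0$.
Define
\begin{equation}
A_g(s):=\Exp\sum_i g\big(\va^i(\q)-s\big),\qquad s\ge0,
\end{equation}
where $s$ is subtracted from each coordinate.
Only the $k$ nearest neighbors contribute to this sum.
For a homogeneous Poisson process in $\real^\ell$, with $\ell$ in place of $\ell'$, the Mecke formula gives $A_g(s)=e^{-s}A_g(0)$.
Appendix~\ref{app:A} shows that one half of this identity needs no randomness in the dataset.

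\begin{proposition}
\label{prop:Key}
For every generic periodic dataset, every test function $g$ and every $s\ge0$,
\begin{equation}
\label{eq:Key}
A_g(s)\le e^{-s}A_g(0)+e^{-3\lambda}e^{-s/4}.
\end{equation}
\end{proposition}

Suitable test functions, given in Appendix~\ref{app:B}, yield our main result.

\begin{theorem}
\label{thm:Main}
Every periodic dataset satisfies the following for $1\le\kt<\kx$.
\begin{enumerate}
\item[(i)] For every nondecreasing, convex and $1$-Lipschitz function $h$,
\[
\frac1{\kt}\sum_{m=1}^{\kt}\Exp\,h(\ell'Z_{m,\kx})\le
\frac1{\kt}\sum_{m=1}^{\kt}\Exp\,h(-\log B_{m,\kx})+\zeta.
\]
\item[(ii)] For every $\delta\in(0,1)$,
\[
\frac1{\kx-1}\sum_{m=2}^{\kx}\Prob(\Delta_{1,m}>\delta)\le
\frac1{\kx-1}\sum_{m=2}^{\kx}\Prob\big(1-B_{1,m}^{1/\ell'}>\delta\big)+\zeta.
\]
\item[(iii)] For every $\delta\in(0,1)$,
\[
\Prob(\Delta_{\kt,\kx}>\delta)\le\frac{\kx-1}{\kt}(1-\delta)^{\ell'}+\zeta.
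\]
\end{enumerate}
\end{theorem}

With $\kt=1$, part (i) says that the Beta law is maximal in the increasing convex order, up to the change of index and the error $\zeta$.
Part (ii) compares whole distribution functions when the attacked point is drawn uniformly among ranks $2,\dots,\kx$.
By part (iii), for $\alpha\in(0,1)$, the budget
\[
\delta=1-(\alpha\kt/\kx)^{1/\ell'}
\]
succeeds with probability at least $1-\alpha-\zeta$.
This turns the threshold $1-(\kt/\kx)^{1/\ell}$ of \citet{amsaleg} into a guarantee that holds whatever the dataset.

\subsection{Infinite dataset size $n\to+\infty$}
Theorem~\ref{thm:Main} depends neither on the scale nor on the number of points.
It can thus be applied on small pieces of a manifold, as done in Appendix~\ref{app:C}.

\begin{proposition}
\label{prop:Limit}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, the three inequalities of Theorem~\ref{thm:Main} hold for the $\limsup$ of their left-hand sides as $n\to+\infty$, with $\Delta_{m,\kx}$ in place of $Z_{m,\kx}$ in~(i).
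\end{proposition}

\subsection{The Optimal Robustness}
Let $M_\ell(\kt,\kx)$ be the supremum of $\limsup_n\Exp[\Delta_{\kt,\kx}]$ over all ambient dimensions, query laws and datasets satisfying the two assumptions.

\begin{corollary}
\label{cor:Optimal}
We have
\begin{equation}
M_\ell(1,\kx)=(1+O(\eps))\frac{H_{\kx-1}}{\ell},\qquad
M_\ell(\kx-1,\kx)=\frac{1+O(\eps)}{\ell},
\end{equation}
and, for all $\kt<\kx$,
\begin{equation}
\label{eq:Sandwich}
(1-O(\eps))\frac{H_{\kx-1}-H_{\kt-1}}{\ell}\le M_\ell(\kt,\kx)\le
(1+O(\eps))\frac{1+H_{\kx-1}-H_{\kt}}{\ell}.
\end{equation}
\end{corollary}
\begin{proof}
Take $h(x)=x$ in Proposition~\ref{prop:Limit}, and use $\Delta_{\kt,\kx}\le\Delta_{m,\kx}$ for $m\le\kt$.
By~\eqref{eq:Renyi}, the average of $\Exp[-\log B_{m,\kx}]$ over $m\le\kt$ is $1+H_{\kx-1}-H_{\kt}$.
This gives all the upper bounds.
The lower bounds come from the first two examples of Section~\ref{sec:Examples}.
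\end{proof}

The left side of~\eqref{eq:Sandwich} is the value for an independent sample, and the two numerators differ by $1-1/\kt$.
Thus, for every pair of ranks, the optimal robustness is $(\log(\kx/\kt)+O(1))/\ell$ up to a factor $1+O(\eps)$.

\section{Extremal Datasets}
\label{sec:Extremal}

\subsection{Examples}
\label{sec:Examples}

\paragraph{Independent samples attain the bounds.}
Draw the query and the dataset points independently and uniformly in $[0,1]^\ell$.
By \citet[Prop.~4.2]{furon}, $\ell Z_{m,m'}$ converges in law to $W=-\log B_{m,m'}$.
Parts (i) and (ii) of Theorem~\ref{thm:Main} are equalities for this limit law, with $\ell'=\ell$ and $\zeta=0$.
By~\eqref{eq:Renyi}, $\Exp[W^2]\le2\Exp[W]^2$, and therefore
\[
\lim_n\Exp[\Delta_{m,m'}]=\Exp\big[1-e^{-W/\ell}\big]\ge\frac{\Exp[W]}{\ell}\left(1-\frac{\Exp[W]}{\ell}\right).
\]
Since $\Exp[W]=H_{m'-1}-H_{m-1}=O(\lambda)$ for $m'\le\kx$, this proves the lower bound in~\eqref{eq:Sandwich}.

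\paragraph{Duplication protects one rank.}
Repeat each point of this sample $\kt$ times, and let $\kx=\kt+1$.
Then $\Delta_{\kt,\kx}$ equals the quantity $\Delta_{1,2}$ of the original sample.
In the limit, its tail is $(1-\delta)^\ell$ and its mean is $1/(\ell+1)$.
This matches part (iii) and the upper bound in~\eqref{eq:Sandwich}.
The law~\eqref{eq:Beta} only has mean $1/(\kt\ell+1)$, so the average over $m\le\kt$ in part (i) cannot be dropped.

\paragraph{The norm matters.}
Take $\D=\Zint^\ell$ with the maximum norm.
For $\q\in[-\frac12,\frac12]^\ell$, we have $R_1=\|\q\|_\infty$ and $R_2=1-\|\q\|_\infty$.
The first inequality of~\eqref{eq:Dilation} is then an equality for $k=1$, and $\ell\,\Exp[\Delta_{1,2}]\to2$ as $\ell\to+\infty$.
An independent sample gives the limit $1$ for every norm.
Hence no argument valid for all norms can prove Theorem~\ref{thm:Main}.

\subsection{Rigidity}
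Optimality of a single expectation forces the whole Beta law, even for a deterministic dataset.

\begin{proposition}
\label{prop:Rigid}
Fix $\kx\ge2$.
Consider generic periodic datasets with $\ell\to+\infty$ and $\ell\,\Exp[\Delta_{1,\kx}]\to H_{\kx-1}$.
Then $(\ell Z_{j,j+1})_{j<\kx}$ converges in law to $(E_j/j)_{j<\kx}$.
In particular, $\ell\Delta_{m,m'}$ converges in law to $-\log B_{m,m'}$ for all $m<m'\le\kx$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:D}.
\end{proof}

\section{Discussion}
\label{sec:Discussion}
The index $\ell$ in our bounds is the dimension of the query distribution.
It also controls the index that is measured on the dataset.
Part (i) with $\kt=\kx-1$ and $h(x)=x$ gives, for every periodic dataset,
\[
\Exp\left[\frac1{\kx-1}\sum_{m<\kx}\log\frac{R_{\kx}}{R_m}\right]\le\frac{1+O(\eps)}{\ell}.
\]
The bracket is the inverse of the Hill estimator of the local intrinsic dimension.
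Its harmonic mean over the queries cannot be pushed below $(1-O(\eps))\ell$.

Three questions remain open.
\begin{itemize}
\item For a single rank $\kx\ge3$, we prove domination of $\Delta_{1,\kx}$ in the increasing convex order.
We do not know whether it holds in the stochastic order without the average in part (ii).
\item For $1<\kt<\kx-1$, the exact constant within~\eqref{eq:Sandwich} is not determined.
\item The exponent $1/3$ in $\eps$ comes from our proof and may not be optimal.
We have not optimized $c$ and $C$ either, so for moderate $\ell$ the usable numerical bound is Lemma~\ref{lem:Dilation}.
\end{itemize}

\section{Conclusion}
The law~\eqref{eq:Beta} was derived by \citet{furon} for independent samples.
In high intrinsic dimension, it is also the limit of what any dataset can achieve against an attack on the first rank.
Pruning, deduplication and lattice designs raise the expected perturbation above its independent value by a factor $1+o(1)$ at most.
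To do better, a defender must change the distribution of the queries in feature space, the distance, or the retrieval rule.

\appendix

\section{Proof of Proposition~\ref{prop:Key}}
\label{app:A}
We rely on two published facts.

\begin{lemma}
\label{lem:Gauss}
Let $\gamma=\mathcal N(\z,\sigma^2I)$ on $\real^\ell$.
Let $\mu$ be $\gamma$ conditioned on a convex set of positive measure, and let $\z+\vv$ be the barycenter of $\mu$.
\begin{enumerate}
\item[(a)] \citep[Th.~1.1]{harge} For every convex Lipschitz function $f$,
\[
\int f(\y-\vv)\,d\mu(\y)\le\int f\,d\gamma.
\]
\item[(b)] For every $1$-Lipschitz function $f$ and every $u\ge0$,
\[
\mu\left(f>\int f\,d\mu+\sigma u\right)\le e^{-u^2/2}.
\]
\end{enumerate}
\end{lemma}
Part (b) is Gaussian concentration, which passes to $\mu$ because $\mu$ is a $1$-Lipschitz image of $\gamma$~\citep{caffarelli}.

If $g(\va^i-s)>0$, then $\x_i$ has rank at most $k$ and $R_{k+1}>e^{s/\ell}R_1$.
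Lemma~\ref{lem:Dilation} thus gives $A_g(s)\le k^2e^{-s/2}$, which implies~\eqref{eq:Key} for $s\ge24\lambda$.
From now on, $s\le24\lambda$.
We take $c$ small enough for the estimates below; this also makes $\ell$ large.

\subsection{Choice of the Direction}
Let $\omega$ be a random set of indices containing each index independently with probability $p=e^{-12\lambda}$.
For every $i$, whether in $\omega$ or not, define the convex set
\[
K_i:=\{\y\in\real^\ell:\ \|\y-\x_i\|\le\|\y-\x_j\|\ \text{for all }j\in\omega\}.
\]
If $\x_i$ is the $m$-th neighbor of a point $\y$ without ties, then $\y\in K_i$ with probability $(1-p)^{m-1}$.
Therefore
\begin{equation}
\label{eq:Overlap}
\Exp_\omega\sum_i\ind\{\y\in K_i\}=1/p\quad\text{for almost every }\y.
\end{equation}

For a scale $r>0$, let $\sigma^2:=\eps r^2/\ell$.
Since $\lambda=\eps^3\ell$,
\begin{equation}
\label{eq:Sigma}
\sigma^2\ell=\eps r^2,\qquad\sigma\sqrt\lambda=\eps^2r.
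\end{equation}
Given the query $\q$, draw $\z\sim\mathcal N(\q,\sigma^2I)$ in $\real^\ell$, with $(\q,\z)$ independent of $\omega$.
Write $\gamma_\z:=\mathcal N(\z,\sigma^2I)$.
Once averaged over $\omega$, each sum over $i$ below is invariant when $\q$ and $\z$ are translated by the same element of $\Zint^\ell$.
The Gaussian kernel being symmetric, we may compute its expectation in a second way: $\z$ is uniform on $[0,1)^\ell$ and $\q\sim\gamma_\z$.

Let $\mu_i$ be $\gamma_\z$ conditioned on $K_i$, and let $\z+\vv_i$ be its barycenter.
Sets $K_i$ of measure zero play no role and are ignored.
We shall move the query along $-\vv_i$.
This vector depends on $(r,\z,\omega,i)$ but not on $\q$.

Finally, consider the affine functions of $\y\in\real^\ell$
\[
X_j(\y):=\|\y-\z\|^2-\|\y-\x_j\|^2=2\langle\y-\z,\x_j-\z\rangle-\|\x_j-\z\|^2,
\]
and the finite set $J:=\{j:\|\x_j-\z\|\le5r\}$.
When $J$ is not empty, $f:=\max_{j\in J}X_j$ is convex and $10r$-Lipschitz.
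Set $F:=\int f\,d\gamma_\z$.

\subsection{Good Configurations}
For a nonnegative function $\Psi$ of the configuration $(r,\q,\z,\omega,i)$, let
\[
[\Psi]:=\int_0^{+\infty}\Exp\sum_i\Psi\ \frac{dr}{r\log2}.
\]
The \emph{mass} of a set of configurations is the value of $[\cdot]$ on its indicator.
Write $\rho:=\|\q-\x_i\|$.
A configuration is \emph{active} if $\x_i$ has rank at most $k$ at $\q$ and $r\le\rho\le2r$.
Active configurations have mass $k$, and
\begin{equation}
\label{eq:Active}
A_g(s)=\big[\ind_{\text{active}}\ g(\va^i(\q)-s)\big].
\end{equation}

Let $C_0$ be a large absolute constant.
An active configuration is \emph{good} if
\begin{enumerate}
\item[(G1)] $R_{k+1}(\q)\le e^{24\eps^3}R_1(\q)$ and $\q\in K_i$;
\item[(G2)] $\big|\|\q-\z\|^2-\eps r^2\big|\le C_0\eps^2r^2$ and $|\langle\q-\z,\x_i-\q\rangle|\le C_0\eps^2r^2$;
\item[(G3)] $f(\q)\ge F-C_0\eps^2r^2$;
\item[(G4)] $f(\q-\vv_i)\le F+C_0\eps^2r^2$;
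\item[(G5)] $|\langle\q-\z-\vv_i,\vw\rangle|\le C_0\eps^2r\|\vw\|$ for $\vw=\x_i-\z$ and for $\vw=\vv_i$.
\end{enumerate}

\begin{lemma}
\label{lem:Good}
The active configurations that are not good have mass at most $e^{-9\lambda}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:Dilation}, the first part of (G1) fails on a mass at most $k^2e^{-12\lambda}$.
The second part fails only if $\omega$ contains one of the fewer than $k$ points closer than $\x_i$, hence on a mass at most $k^2p$.
Both are at most $e^{-10\lambda}$.

For (G2), condition on $(r,\q,i)$.
Then $\|\q-\z\|^2/\sigma^2$ is a $\chi^2$ variable with $\ell$ degrees of freedom, and the inner product is a centered Gaussian variable of standard deviation at most $2r\sigma$.
Outside an event of probability $O(e^{-30\lambda})$, the two deviations in (G2) are $O(\sigma^2\sqrt{\ell\lambda})$ and $O(r\sigma\sqrt\lambda)$.
Both are $O(\eps^2r^2)$ by~\eqref{eq:Sigma}.
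So (G2) fails on a mass $O(ke^{-30\lambda})$.

Under (G1) and (G2), we have $R_1(\q)\in[r/2,2r]$ and $\|\q-\z\|\le r/4$.
Hence $R_1(\z)\in[r/4,3r]$, and $J$ is not empty.
Fix $r$ and such a $\z$, and let $\q\sim\gamma_\z$.
By Gaussian concentration and~\eqref{eq:Sigma}, (G3) fails with probability at most $e^{-30\lambda}$, and at most $k$ indices are active.

Now fix $\omega$ and $i$ as well.
Given $\q\in K_i$, the query has law $\mu_i$.
The mean of $f(\q-\vv_i)$ is then at most $F$ by Lemma~\ref{lem:Gauss}(a), and the inner products in (G5) have mean zero.
By Lemma~\ref{lem:Gauss}(b), (G4) or (G5) fails with $\mu_i$-probability at most $5e^{-30\lambda}$.
Multiply by $\gamma_\z(K_i)$, sum over $i$, and average over $\omega$ using~\eqref{eq:Overlap}.
The mass on which (G1) and (G2) hold but one of (G3)--(G5) fails is therefore at most
\[
\left(k+\frac5p\right)e^{-30\lambda}\int_0^{+\infty}\Prob\big(r/4\le R_1(\z)\le3r\big)\frac{dr}{r\log2}.
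\]
As $\z$ is uniform for every $r$, the integral equals $\log12/\log2$.
The total mass is $O(e^{-10\lambda})$, which is below $e^{-9\lambda}$ because $e^\lambda\ge\ell$ is large.
\end{proof}

\subsection{Moving the Query}

\begin{lemma}
\label{lem:Move}
In a good configuration, $\vv_i\ne0$.
For $0\le\tau\le48\lambda$, let
\[
\q':=\q-\theta\vv_i,\qquad\theta:=\tau\sigma^2/\|\vv_i\|^2.
\]
Then
\begin{align}
&\|\q'-\z\|^2=\|\q-\z\|^2-2\tau\sigma^2(1+O(\eps)),\label{eq:Density}\\
&-O(\eps\tau/\ell)\le\log\frac{\|\q'-\x_i\|}{\|\q-\x_i\|}\le(1+O(\eps))\frac\tau\ell,\label{eq:Own}\\
&\log\frac{R^i_m(\q')}{R^i_m(\q)}\ge-O(\eps\tau/\ell)\qquad(1\le m\le k).\label{eq:Others}
\end{align}
\end{lemma}
\begin{proof}
Rescale lengths so that $r=1$, and write $\vv=\vv_i$.
Then $\rho\in[1,2]$ and $\sigma^2=\eps/\ell$.
Writing $\x_i-\z=(\x_i-\q)+(\q-\z)$, condition (G2) gives
\[
\langle\q-\z,\x_i-\z\rangle=\eps(1+O(\eps)),\qquad\|\x_i-\z\|^2=\rho^2(1+O(\eps)).
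\]
By (G5) with $\vw=\x_i-\z$, and then the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:Vlong}
\langle\vv,\x_i-\z\rangle=\eps(1+O(\eps)),\qquad\|\vv\|\ge(1-O(\eps))\frac\eps\rho\ge\frac\eps3.
\end{equation}
Consequently
\begin{equation}
\label{eq:Theta}
0\le\theta\eps\le(1+O(\eps))\frac{\tau\rho^2}{\ell}.
\end{equation}
Since $\tau/\ell\le48\eps^3$, we get $\theta=O(\eps^2)$, and in particular $\theta\le1$.

By (G5) with $\vw=\vv$ and~\eqref{eq:Vlong}, $\langle\q-\z,\vv\rangle=\|\vv\|^2(1+O(\eps))$.
Expanding $\|\q-\z-\theta\vv\|^2$ proves~\eqref{eq:Density}.
Thus $\|\q'-\z\|^2-\|\q-\z\|^2$ is nonpositive and is $O(\eps\tau/\ell)$.

Next,
\[
\|\q'-\x_i\|^2=\rho^2+\big(\|\q'-\z\|^2-\|\q-\z\|^2\big)+2\theta\langle\vv,\x_i-\z\rangle.
\]
By~\eqref{eq:Vlong} and~\eqref{eq:Theta}, the last term lies between $0$ and $2(1+O(\eps))\tau\rho^2/\ell$.
This proves~\eqref{eq:Own}.

For~\eqref{eq:Others}, let first $j\in J$.
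Conditions (G3) and (G4) give
\[
X_j(\q-\vv)\le f(\q)+O(\eps^2)\le\|\q-\z\|^2-R_1(\q)^2+O(\eps^2).
\]
As $X_j$ is affine, $X_j(\q')=(1-\theta)X_j(\q)+\theta X_j(\q-\vv)$.
Going back to distances, and using $\theta\eps^2=O(\eps\tau/\ell)$, we obtain
\begin{equation}
\label{eq:Positive}
\|\q'-\x_j\|^2\ge(1-\theta)\|\q-\x_j\|^2+\theta R_1(\q)^2-O(\eps\tau/\ell).
\end{equation}
If $j\notin J$, then $\|\q'-\x_j\|\ge4\ge R_{k+1}(\q)\ge R^i_m(\q)$.
At most $m-1$ indices $j\ne i$ have $\|\q-\x_j\|<R^i_m(\q)$.
Applying these two bounds to all the other indices $j\ne i$ gives
\[
R^i_m(\q')^2\ge R^i_m(\q)^2-\theta\big(R^i_m(\q)^2-R_1(\q)^2\big)-O(\eps\tau/\ell).
\]
By (G1), the middle term is $O(\theta\eps^3)=O(\eps\tau/\ell)$, and $R^i_m(\q)\ge1/2$.
This proves~\eqref{eq:Others}.
\end{proof}

\subsection{End of the Proof}
Take $\tau:=(1+C_1\eps)s$, where the absolute constant $C_1$ is chosen below.
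Then $\tau\le48\lambda$ for small $c$.
By~\eqref{eq:Own} and~\eqref{eq:Others}, each coordinate of $\va^i$ drops by at most $(1+O(\eps))\tau\ell'/\ell$ from $\q$ to $\q'$.
This is at most $s$ once the constant $C$ in~\eqref{eq:Param} is large enough in terms of $C_1$.
Every good configuration therefore satisfies
\[
g(\va^i(\q)-s)\le g(\va^i(\q'))\,\ind\{\|\q'-\x_i\|\in I_r\},\qquad I_r:=[re^{-\tau/\ell},2re^{2\tau/\ell}].
\]

Fix $(r,\z,\omega,i)$.
The map $\q\mapsto\q'$ is a translation.
By~\eqref{eq:Density}, it multiplies the density of $\gamma_\z$ by at least $e^{(1-O(\eps))\tau}$ at good queries.
Hence
\[
\int_{\text{good}}g(\va^i(\q)-s)\,d\gamma_\z(\q)\le
e^{-(1-O(\eps))\tau}\int g(\va^i(\y))\,\ind\{\|\y-\x_i\|\in I_r\}\,d\gamma_\z(\y).
\]
Sum over $i$ and average over $(\z,\omega)$.
On the right, $\y$ becomes uniform modulo $\Zint^\ell$ whatever $r$ is.
Integrating the indicator against $dr/(r\log2)$ then gives the factor $1+3\tau/(\ell\log2)\le e^{\eps\tau}$.
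With~\eqref{eq:Active} and Lemma~\ref{lem:Good}, we reach
\[
A_g(s)\le e^{-(1-O(\eps))\tau}A_g(0)+e^{-9\lambda}.
\]
The constant in this $O(\eps)$ depends neither on $C_1$ nor on $C$.
We choose $C_1$ so that the exponent is at most $-s$, then $C$, and finally $c$.
As $s\le24\lambda$, we have $e^{-9\lambda}\le e^{-3\lambda}e^{-s/4}$, and~\eqref{eq:Key} follows. \qed

\section{Proof of Theorem~\ref{thm:Main}}
\label{app:B}
Arbitrarily small moves of its $n$ generating points make a periodic dataset generic, and the distances $R_m$ converge as the moves tend to zero.
By Fatou's lemma, it is enough to treat generic datasets.
For a given query, we label the points by rank and write $L_m:=\ell'\log R_m$.
Integrating~\eqref{eq:Key} shows that every test function satisfies
\begin{equation}
\label{eq:Deficit}
\Gamma(g):=A_g(0)-\int_0^{+\infty}A_g(s)\,ds\ \ge\ -4e^{-3\lambda}\ \ge\ -\zeta.
\end{equation}

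\subsection{Part (i)}
The test function comes from the pure death process, as in the generator approach to Stein's method.
Write $j:=\kt$.
For $j\le m\le k$, let
\[
W_m:=E_0+\sum_{l=j+1}^m\frac{E_l}{l},\qquad u_m(y):=\Exp\,h(y+W_m).
\]
The variable $B_{m,\kx}$ is the $m$-th smallest of $k$ independent uniform variables.
Given the $(j+1)$-th smallest (taken to be $1$ if $j=k$), a random one among the $j$ smallest is uniform below it.
With~\eqref{eq:Renyi}, this gives
\begin{equation}
\label{eq:Mixture}
u_k(0)=\frac1j\sum_{m=1}^j\Exp\,h(-\log B_{m,\kx}).
\end{equation}
Each $u_m$ is convex and $C^1$, with $0\le u_m'\le1$.
Integration by parts gives
\begin{equation}
\label{eq:Parts}
u_j'=u_j-h,\qquad u_m'=m(u_m-u_{m-1})\quad(m>j).
\end{equation}

Define $\kappa_m:=u_m'/m$ for $j\le m\le k$, and $\kappa_m:=\kappa_j$ for $m<j$.
Each $\kappa_m$ is nondecreasing with values in $[0,1]$.
We claim that $\kappa_{m+1}\le\kappa_m$.
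For $\varphi\ge0$ and $s\ge0$, we have $\Exp\,\varphi(s+E_0)\le e^s\,\Exp\,\varphi(E_0)$.
So $u_m'(y+s)\le e^su_m'(y)$ for $m\ge j$, and
\[
u_{m+1}'(y)=\Exp\,u_m'\left(y+\frac{E_{m+1}}{m+1}\right)\le\frac{m+1}{m}\,u_m'(y),
\]
which proves the claim.
We thus obtain a test function by setting
\[
g(\va):=\kappa_{1+\#\{m:\,a_m\le0\}}(a_k)\ \text{ if }a_k>0,\qquad g(\va):=0\ \text{ otherwise}.
\]

Let $Y_m:=L_{k+1}-L_m$, so that $Y_m=\ell'Z_{m,\kx}$ for $m\le k$ and $Y_{k+1}=0$.
When $L_m\le L_i+s<L_{m+1}$ with $i\le m\le k$, we have $g(\va^i-s)=\kappa_m(Y_i-s)$.
When $L_i+s\ge L_{k+1}$, this term is zero.
Hence $-\Gamma(g)=\Exp\sum_{m=1}^kT_m$, where
\[
T_m:=m\int_{Y_{m+1}}^{Y_m}\kappa_m(y)\,dy-\kappa_m(Y_m).
\]
For $m>j$, \eqref{eq:Parts} gives $T_m=u_{m-1}(Y_m)-u_m(Y_{m+1})$.
These terms telescope to $u_j(Y_{j+1})-u_k(0)$.
For the remaining terms, summation by parts gives
\begin{align*}
\sum_{m=1}^jT_m&=\frac1j\sum_{m=1}^j\Big(m\big(u_j(Y_m)-u_j(Y_{m+1})\big)-u_j'(Y_m)\Big)\\
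&=\frac1j\sum_{m=1}^j\big(u_j-u_j'\big)(Y_m)-u_j(Y_{j+1}).
\end{align*}
Since $u_j-u_j'=h$, we get $\sum_{m=1}^kT_m=\frac1j\sum_{m=1}^jh(Y_m)-u_k(0)$.
Part (i) follows from~\eqref{eq:Deficit} and~\eqref{eq:Mixture}.

\subsection{Part (ii)}
Define $s>0$ by $e^{-s}=(1-\delta)^{\ell'}$.
Let $P_m:=\Prob(\Delta_{1,m}>\delta)=\Prob(L_m-L_1>s)$ and $S_j:=\sum_{m=2}^jP_m$, with $S_1=0$.
For $j\le k$, take $g(\va)=\ind\{a_1>-s,\ a_j>0\}$.
Then $A_g(s)=P_{j+1}$ and
\[
A_g(0)=\sum_{m=1}^j\Prob(L_m-L_1<s)\le j-S_j.
\]
Proposition~\ref{prop:Key} yields
\[
S_{j+1}\le(1-e^{-s})S_j+je^{-s}+\zeta.
\]
The corresponding sums $S_j^*$ of the numbers $\Prob(1-B_{1,m}^{1/\ell'}>\delta)=1-(1-e^{-s})^{m-1}$ satisfy this recursion with equality and without $\zeta$.
By induction, $S_{k+1}\le S^*_{k+1}+k\zeta$.

\subsection{Part (iii)}
With the same $s$, take $g(\va)=\ind\{a_k>0\}$.
Then $A_g(0)=k$ and
\[
A_g(s)=\sum_{m=1}^k\Prob(\Delta_{m,\kx}>\delta)\ge\kt\,\Prob(\Delta_{\kt,\kx}>\delta).
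\]
Proposition~\ref{prop:Key} concludes the proof. \qed

\section{Proof of Proposition~\ref{prop:Limit}}
\label{app:C}
Since $\Delta\le Z$, Theorem~\ref{thm:Main}(i) also holds with $\Delta$ in place of $Z$.
Each left-hand side is then the expectation of a bounded function $\Phi$ of the variables $\Delta_{m,m'}$, $m<m'\le\kx$.

\paragraph{Flat case.}
Suppose that the query has a density $\pi$ on $\real^\ell$, and let $\eta>0$.
Cut $\real^\ell$ into congruent half-open cubes, small enough that the density $\bar\pi$ obtained by averaging $\pi$ on each cube satisfies $\|\pi-\bar\pi\|_1\le\eta$.
For each cube $Q$, keep the points of $\D_n$ that project into $Q$, adding one if there is none, and extend them periodically.
For $\q\in Q$, let $\bar\Phi(\q)$ be the value of $\Phi$ for this periodic dataset.

We have $\bar\Phi(\q)=\Phi(\q)$ as soon as $R_{\kx}(\q)$ is smaller than the distance from $\q$ to $\real^\ell\setminus Q$.
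By Assumption~\ref{ass:2}, this has probability tending to $1$ under $\pi$.
Thus
\[
\Exp_\pi[\Phi]\le\Exp_{\bar\pi}[\bar\Phi]+\eta\sup|\Phi|+o(1).
\]
Under $\bar\pi$, given the cube and the dataset, the query is uniform on the cube.
After rescaling, Theorem~\ref{thm:Main} bounds $\Exp_{\bar\pi}[\bar\Phi]$.
Let $n\to+\infty$, then $\eta\to0$.

\paragraph{General case.}
Let $\eta\in(0,1)$.
Near any of its points, the manifold is the graph over its tangent space of a $C^1$ map $\psi$ whose derivative vanishes at that point.
On a small ball $U\subset\real^d$ around the point, the map $(u,w)\mapsto(u,w-\psi(u))$ sends the manifold into $\real^\ell$ and distorts distances by a factor at most $1+\eta$.
Partition the manifold into countably many Borel pieces, each inside such a ball, and condition on the piece containing the query.

The image of the query has a density on $\real^\ell$.
With probability tending to $1$, its $\kx$ nearest neighbors lie in $U$.
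In that case, passing to the image of $\D_n\cap U$ changes each of $R_1,\dots,R_{\kx}$ by a factor at most $1+\eta$, and so each $\Delta_{m,m'}$ by at most $3\eta$.
The flat case applies to these images, completed arbitrarily when they have fewer than $\kx$ points.
It gives (i) with an extra error $3\eta\ell'$, and (ii) and (iii) with $\delta-3\eta$ on the right-hand side when $3\eta<\delta$.
Average over the pieces, which is allowed under the $\limsup$ because $\Phi$ is bounded, and let $\eta\to0$. \qed

\section{Proof of Proposition~\ref{prop:Rigid}}
\label{app:D}
We keep the notation $L_m$ and $\Gamma$ of Appendix~\ref{app:B}, and extend $A_g$ and $\Gamma(g)$ linearly in $g$.
Here $k$ is fixed, $\ell'/\ell\to1$ and $\zeta\to0$.

For $j\le k$, let $\alpha_j(s):=A_g(s)$ with $g=\ind\{a_j>0\}$.
This function is nonincreasing, $\alpha_j(0)=j$, and
\[
\int_0^{+\infty}\alpha_j=\Exp\sum_{m=1}^j(L_{j+1}-L_m)=\sum_{m=1}^jm\,\Exp[L_{m+1}-L_m].
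\]
Let $c_j:=1/(j(j+1))$ for $j<k$, and $c_k:=1/k$.
Then $\sum_{j\ge m}c_j=1/m$ and $\sum_jjc_j=H_k$.
By the hypothesis,
\[
\sum_{j=1}^kc_j\int_0^{+\infty}\alpha_j=\Exp[L_{k+1}-L_1]\ge\ell'\,\Exp[\Delta_{1,\kx}]=\sum_{j=1}^kjc_j+o(1).
\]
On the other hand, $\alpha_j(s)\le je^{-s}+o(1)e^{-s/4}$ by Proposition~\ref{prop:Key}.
So $\alpha_j(s)\to je^{-s}$ in $L^1$, and also pointwise by monotonicity.
It follows that, for every $u\ge0$,
\begin{equation}
\label{eq:Tight}
\Gamma(\ind\{a_j>u\})=\alpha_j(u)-\int_u^{+\infty}\alpha_j\ \longrightarrow\ 0,
\end{equation}
and these quantities are uniformly bounded.

Fix $\xi_1,\dots,\xi_k>0$ and $j\le k$, and define
\[
g_0(\va):=\sum_{m=1}^k\ind\{a_m>0\}(2-e^{-\xi_ma_m}),\qquad
\varphi(\va):=\ind\{a_{j-1}\le0\}\prod_{m=j}^k\ind\{a_m>0\}e^{-\xi_ma_m},
\]
where the first factor of $\varphi$ is omitted if $j=1$.
The function $g_0$ is an integral of the indicators in~\eqref{eq:Tight} against a finite measure, so $\Gamma(g_0)\to0$.
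Each factor of $\varphi$ lies in $[0,1]$, and its variation on any interval is at most the increase of the corresponding term of $g_0$.
Hence both $(g_0\pm\varphi)/(2k+1)$ are test functions, and~\eqref{eq:Deficit} gives $\Gamma(\varphi)\to0$.

Put $\Xi_j:=\sum_{m\ge j}\xi_m$ and $G_j:=\exp\big(-\sum_{m=j}^k\xi_m(L_{m+1}-L_j)\big)$, with $G_{k+1}:=1$.
For $s\ge0$, the term $\varphi(\va^i-s)$ is nonzero only if $i\le j$ and $L_j\le L_i+s<L_{j+1}$.
It then equals $G_{j+1}e^{-\Xi_j(L_{j+1}-L_i-s)}$.
Therefore
\[
\Gamma(\varphi)=\Exp[G_j]-\frac{j}{\Xi_j}\Exp[G_{j+1}-G_j],
\qquad\text{so}\qquad
\Exp[G_j]=\frac{j}{j+\Xi_j}\Exp[G_{j+1}]+o(1).
\]
By induction, $\Exp[G_1]\to\prod_{j=1}^kj/(j+\Xi_j)$.
The left side is the Laplace transform of $(L_{m+1}-L_1)_{m\le k}$ at $(\xi_1,\dots,\xi_k)$, and the limit is that of $(\sum_{j\le m}E_j/j)_{m\le k}$.
The continuity theorem gives the first claim.
The second follows from~\eqref{eq:Renyi} and $\Delta=1-e^{-Z}$. \qed

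\end{document}
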